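\documentclass{llncs}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Term}{\mathit{Term}}
\newcommand{\CN}{\mathit{LimInf}({=}{-}\infty)}
\newcommand{\DI}{\mathit{LimInf}({=}{+}\infty)}
\newcommand{\parent}{\mathit{par}}
\newcommand{\code}[1]{\langle #1\rangle}

\begin{document}

\title{Qualitative Termination Is Undecidable for Pushdown Stochastic Games with Two States and Two Stack Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study two-player turn-based stochastic games on pushdown automata. An action is a probability distribution over a next control state and a word that replaces the top stack symbol. The \emph{qualitative termination problem} asks whether emptying the stack has value~1. It is known to be in $\mathbf{NP}\cap\mathbf{coNP}$ with one stack symbol (one-counter games) and with one control state (context-free games). We show that it is undecidable with two control states and two stack symbols at once, which settles decidability for every pair of bounds on these parameters. This holds for a single fixed game graph, with only the probabilities given as input. At the same size, it is undecidable whether the $\liminf$ objectives for the stack height have value $0$ or $1$. Moreover, almost-sure termination can be achievable although no strategy given by finite automata achieves it. Our constructions use both players.
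\end{abstract}

\section{Introduction}

Pushdown stochastic games model recursive programs with random, controlled and adversarial branching. Their most basic objective is \emph{termination}: player Max wants to empty the stack, and player Min wants to prevent this. The \emph{qualitative} problem, whether the value equals $1$, is undecidable in general~\cite{EY15}.

A pushdown automaton has two natural size parameters, and setting either of them to $1$ restores decidability. With one control state, qualitative termination is in $\mathbf{NP}\cap\mathbf{coNP}$ by a result of Etessami and Yannakakis~\cite{EY06}. Br\'azdil, Bro\v{z}ek and Etessami~\cite{BBE10} proved the same bound for one stack symbol, that is, for \emph{one-counter} stochastic games. In both results the other parameter is unrestricted. One might therefore hope to trade the parameters against each other, and allow a second stack symbol when there are very few control states. We show that this is impossible.

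In more detail, in a \textbf{pushdown simple stochastic game (PD-SSG)} the control state and the top stack symbol form the \emph{head}. The owner of the head picks an action. The action draws at random a new state and a word to replace the top symbol. The \emph{graph} of the game consists of the states, symbols, owners, actions and possible outcomes, without their probabilities.

\begin{theorem}{\bf (Qualitative termination)}\label{thm:main}
There is a two-player PD-SSG graph with two control states and two stack symbols, and a configuration of it, for which the following is undecidable: given rational probabilities, is the termination value equal to $1$? It is also undecidable whether Max has a strategy that terminates almost surely.
\end{theorem}

\begin{corollary}\label{cor:frontier}
Qualitative termination for two-player PD-SSGs with at most $k$ control states and at most $l$ stack symbols is decidable if and only if $k=1$ or $l=1$.
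\end{corollary}

The graph in Theorem~\ref{thm:main} is nearly context-free. Max moves at one head. Min moves at another, where she has two actions. The second control state involves neither choice nor chance: it unwinds the stack to the nearest occurrence of a designated symbol, like an exception looking for its handler. The number of actions and the lengths of the pushed words are large, but they are absolute constants.

Presentations that give random moves their own control states, or push one symbol at a time, need auxiliary states or symbols to express our actions. The numbers of boxes and exits of a recursive simple stochastic game~\cite{EY15} are unaffected by such conventions. In those terms our games have two boxes and two exits, while the two decidable classes have one box and one exit, respectively.

The results of~\cite{BBE10} also cover two \emph{limit} objectives, which require the $\liminf$ of a counter without boundary to be $-\infty$, or $+\infty$. Their values are rational and can be compared with a threshold in $\mathbf{NP}\cap\mathbf{coNP}$. For a PD-SSG, the corresponding counter is the net change in height of a bottomless stack. With a second symbol, these values cannot even be approximated.

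\begin{theorem}{\bf (Limit objectives)}\label{thm:limit}
Let $O$ be $\CN$ or $\DI$. Given a two-player PD-SSG with two control states and two stack symbols whose value for $O$ is promised to be $0$ or $1$, it is undecidable which is the case.
\end{theorem}

Finally, in a one-counter game with termination value $1$, Max has an optimal strategy that looks only at the control state~\cite{BBE10}. Call a strategy \emph{regular} if its choices, which may be randomized, are determined by one finite automaton reading the history and another reading the stack.

\begin{theorem}{\bf (Strategies)}\label{thm:strat}
There is a two-player PD-SSG with two control states and two stack symbols in which Max can terminate almost surely from every configuration, but from some configuration no regular strategy does so.
\end{theorem}

The difficulty in proving these results is that four heads leave no room for a program. We keep both the program state and its data in a number that the game never stores explicitly. Each configuration receives a \emph{potential}, and each stack receives a \emph{register}, which is essentially the difference between its potentials in the two control states. Pushing one symbol increments the register, and pushing the other multiplies it by $-\frac12$. Max can keep the potential from drifting upwards exactly when the register passes certain arithmetic tests, and these tests can check the run of a Turing machine. The game is tuned to be critical, so any persistent drift makes the termination value less than $1$.

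\paragraph{Related work.}
The undecidability results of~\cite{EY15} need only one player. They reduce from emptiness of probabilistic finite automata and spend an exit on each automaton state. Rote~\cite{Rote} proves emptiness undecidable with $7$ states, and with $18$ states over a binary alphabet. Our proof does not use probabilistic automata. On the decidable side, see also~\cite{BBEKW10} for one-counter MDPs and~\cite{BBEK13} for approximating one-counter termination values.

Several of our ingredients have earlier sources. Summarizing a stack by the values of its exits is standard; see, e.g.,~\cite{HPSSTW22}. Restarting a game to turn an exact threshold into a qualitative question is the idea behind the hardness proofs of~\cite{BBE10}. Packing many unknown sets into residue classes of a single set follows Je\.z and Okhotin~\cite{JO11}. Residues of one number also hold the control state in the recent undecidability proof for $2\times2$ matrix mortality~\cite{QSDL26}. That proof concerns exact reachability under signed matrices, and we do not use it.

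\paragraph{Open problems.}
We do not know whether Theorem~\ref{thm:main} holds with only one player. Nor do we know whether it holds when every pushed word has length at most $2$.

\paragraph{Outline of paper.}
Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:tests} gives an undecidable problem about one register. Section~\ref{sec:term} turns it into a game and proves Theorem~\ref{thm:main}. Section~\ref{sec:more} proves Theorems~\ref{thm:limit} and~\ref{thm:strat}. A Turing machine encoding is deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\eps$ for the empty word and $x^+$ for $\max(x,0)$.

\begin{definition}
A \textbf{PD-SSG} has finite sets $Q$ of control states and $\Gamma$ of stack symbols. Each head $(p,Z)\in Q\times\Gamma$ belongs to Max or to Min and has a finite nonempty set of \emph{actions}. An action is a rational probability distribution on a finite set of \emph{outcomes} $(q,u)\in Q\times\Gamma^*$.
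\end{definition}

Stacks are written with the top on the \emph{right}. In a configuration $(p,wZ)$, the owner of $(p,Z)$ chooses an action, an outcome $(q,u)$ is drawn, and the play moves to $(q,wu)$. The play stops when the stack is empty, and $\Term$ denotes this event.

A \emph{strategy} maps each history ending at one of its player's heads to a distribution on actions. Strategies $\sigma$ for Max and $\pi$ for Min, with an initial configuration $c$, determine a probability measure $\mathbb{P}^{\sigma,\pi}_c$ on plays. The \emph{value} of an objective $O$ is $\sup_\sigma\inf_\pi\mathbb{P}^{\sigma,\pi}_c(O)$.

A strategy is \emph{regular} if its choice at $(p,wZ)$ depends only on the head and on the states of two deterministic finite automata. The first reads the actions and outcomes so far. The second reads $w$ from bottom to top.

For the limit objectives, the initial stack is $\cdots ZZZ$ for a given symbol $Z$, and an outcome $(q,u)$ earns the reward $|u|-1$. The objectives $\CN$ and $\DI$ require the $\liminf$ of the accumulated reward to be $-\infty$ and $+\infty$, respectively.

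\begin{fact}\label{fact:known}
(See~\cite[Theorem 1]{BBE10} and~\cite{EY06}.) Deciding whether the termination value is $1$ is in $\mathbf{NP}\cap\mathbf{coNP}$ for PD-SSGs with $|\Gamma|=1$, and for PD-SSGs with $|Q|=1$.
\end{fact}

To match the formats of those papers, split each action into elementary moves. This needs only extra control states in the first case, and only extra symbols in the second. Corollary~\ref{cor:frontier} follows from Fact~\ref{fact:known} and Theorem~\ref{thm:main}.

We use martingale convergence, the conditional Borel--Cantelli lemma and the Azuma--Hoeffding inequality in their standard forms~\cite{Williams}.

\section{Register tests}\label{sec:tests}

Given an integer $L>0$, let words over $\{X,Y\}$ act on real numbers from left to right by
\[
x\cdot X=-x/2,\qquad x\cdot Y=\max(x,L)+1 .
\]

\begin{definition}
A \textbf{test} is a finite prefix-closed set $U\subseteq\{X,Y\}^*$ containing $Y$, in which some words ending in $X$ may be \emph{marked}. It is \emph{admissible} at $x$ if
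\[
x\cdot v\ge L\ \text{ whenever } vY\in U,\qquad
x\cdot v\le L\ \text{ whenever } vX \text{ is marked}.
\]
Its \emph{calls} at $x$ are the numbers $x\cdot v$ with $vX\in U$. It \emph{supports} $x$ in a set $S\subseteq\mathbb{R}$ if it is admissible at $x$ and all its calls at $x$ lie in $S$.
\end{definition}

Fix a finite family of tests. A set $S$ is \emph{stable} if every $x\in S$ with $x>L$ is supported in $S$ by a test of the family. Let $T$ be the union of all stable sets. It is itself stable, and it contains $(-\infty,L]$.

\begin{proposition}\label{prop:tests}
There are an integer $M\ge5$ and a finite family of tests for which the following is undecidable: given an integer $\ell\ge3$, does $L+1\in T$ hold for $L=M\ell$?
\end{proposition}

We first lay out a computation on the integers $n\ge\ell$. The \emph{parent} of $n\ge4\ell-4$ is $\parent(n)=\lfloor n/4\rfloor+1$. Put $n_0=\ell$, $n_1=4\ell-6$, and $n_{k+1}=4n_k-4$ for $k\ge1$. \emph{Row} $k$ consists of the integers in $[n_k,n_{k+1})$. The parent of $n$ always lies in the row preceding that of $n$. The next lemma is proved in the appendix.

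\begin{lemma}\label{lem:seq}
There are a finite alphabet $\Sigma$, a subset $\Sigma'\subseteq\Sigma$, letters $\iota,\iota_5,\iota_6,\iota_7\in\Sigma'$, maps $\Lambda_0,\dots,\Lambda_3\colon\Sigma^2\to\Sigma$, and for every $\ell\ge3$ a sequence $(a_n)_{n\ge\ell}$ over $\Sigma$, such that:
\begin{enumerate}
\item $a_n=\iota$ for $n\le4\ell-8$, and $a_{4\ell-i}=\iota_i$ for $i=5,6,7$.
\item For $n\ge4\ell-4$ we have $a_n=\Lambda_{n\bmod4}(a_{n+1},a_{\parent(n)})$. If $n$ is the largest element of its row, this remains true with any letter in place of $a_{n+1}$.
\item Either all $a_n$ lie in $\Sigma'$, in which case we call $\ell$ \emph{good}, or infinitely many do not. It is undecidable whether a given $\ell$ is good.
\end{enumerate}
\end{lemma}

Put $M=2|\Sigma'|+3$. Give the letters $a\in\Sigma'$ distinct codes $\code a\in\{3,5,\dots,M-2\}$, and let $R$ consist of $0$, $1$ and these codes. The only consecutive residues modulo $M$ in $R$ are $0$ and $1$. Hence, for every integer $e$,
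\begin{equation}\label{eq:ruler}
e\bmod M\in R\ \text{ and }\ (e+1)\bmod M\in R\quad\Longrightarrow\quad M\mid e .
\end{equation}
The number $Mn+\code a$ will stand for the claim $a_n=a$. The numbers $Mn$ and $Mn+1$ serve as reference points. Through~\eqref{eq:ruler}, they prevent a test from being used at a residue for which it was not intended.

There are three kinds of tests. Each test consists of the listed words and their prefixes, and none depends on $\ell$. We describe their behaviour at a point $x>L=M\ell$. We omit calls that are automatically at most $L$.

\begin{itemize}
\item \emph{Filling tests.} For $r\in\{0,1,\code\iota\}$, put $s=M-r$ and take
\[
Y^sX,\qquad Y^{s+1}X,\qquad Y^{s+7M}XXX\ \text{ (marked)}.
\]
The test is admissible iff $x+s\le4L-7M$. It then calls $x+s$, $x+s+1$ and $x+s+7M$.

\item \emph{Anchor tests.} For $i\in\{5,6,7\}$, $r\in\{0,1,\code{\iota_i}\}$ and $b\in\Sigma'$, put $s=iM-r$ and take
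\[
Y^{s+\code b}X,\qquad Y^sXXY,\qquad Y^sXXX\ \text{ (marked)}.
\]
The test is admissible iff $x+s=4L$, that is, iff $x=M(4\ell-i)+r$. It then calls $4L$ and $4L+\code b$.

\item \emph{Division tests.} For $j\in\{0,1,2,3\}$ and $r\in R$, put $s=(4-j)M-r$ and $e=(x+s)/4$. If $r\in\{0,1\}$, take
\[
Y^sXXX,\qquad Y^sXXYX .
\]
If $r=\code a$, there is one test for each pair $b,c\in\Sigma'$ with $\Lambda_j(b,c)=a$. It has the two words above, and also
\[
Y^{M-r+\code b}X,\qquad Y^sXXY^{\code c}X .
\]
The test is admissible iff $e\ge L$. It then calls $x+s$, $e$ and $e+1$. If $r=\code a$, it also calls $x+M-r+\code b$ and $e+\code c$.
\end{itemize}

\begin{lemma}\label{lem:aligned}
Every $x\in T$ with $x\ge L$ has the form $Mn+r$ with $n\ge\ell$ an integer and $r\in R$. If $x>L$, then every test supporting $x$ in $T$ has this parameter $r$, and it is
\begin{itemize}
\item a filling test, if $n\le4\ell-8$;
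\item an anchor test with $i=4\ell-n$, if $4\ell-7\le n\le4\ell-5$;
\item a division test with $j=n\bmod4$ and $e=M\cdot\parent(n)$, if $n\ge4\ell-4$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $x=L$ is clear. Suppose first that $L<x<4L-4M$, and use downward induction on $\lfloor x\rfloor$. No division test is admissible, because its shift $s$ is at most $4M$. If an anchor test supports $x$, the claim is immediate. If a filling test supports $x$, its calls $x+s$ and $x+s+1$ lie in $[x+1,4L-4M)$. By induction and~\eqref{eq:ruler}, $M$ divides $x+s=x+M-r$. So $x=Mn+r$, and admissibility gives $n\le4\ell-8$.

For $x\ge4L-4M$, use upward induction on $\lfloor x\rfloor$. Only a division test can be admissible. It satisfies $e\ge L$, so
\[
x=4e-s\ge e+3L-4M\ge e+2 .
\]
Thus the lemma already applies to $e$ and $e+1$. By~\eqref{eq:ruler}, $e=Mk$ for an integer $k\ge\ell$. Hence $x=Mn+r$ with $n=4k-4+j$, and $k=\parent(n)$.
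\qed
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:tests}.}
We show that $L+1\in T$ iff $\ell$ is good. If $\ell$ is good, consider
\[
S=(-\infty,L]\cup\{\,Mn+r\mid n\ge\ell,\ r\in\{0,1,\code{a_n}\}\,\}.
\]
At $Mn+r>L$ use the test named in Lemma~\ref{lem:aligned}. In an anchor test take $b=a_{4\ell}$. In a division test for a letter take $b=a_{n+1}$ and $c=a_{\parent(n)}$. The test is admissible, and each of its calls above $L$ has the form $Mk$, $Mk+1$ or $Mk+\code{a_k}$. So $S$ is stable, and $L+1\in T$.

For the converse, we first claim that
\begin{equation}\label{eq:sound}
Mn+\code a\in T\ \text{ and }\ n\ge\ell\quad\Longrightarrow\quad a=a_n .
\end{equation}
For $n<4\ell-4$ this follows from Lemma~\ref{lem:aligned} and Lemma~\ref{lem:seq}(1). For larger $n$, use induction over the rows, going downwards within each row. A supporting test provides letters $b,c$ with $a=\Lambda_{n\bmod4}(b,c)$ such that $M(n+1)+\code b$ and $M\cdot\parent(n)+\code c$ lie in $T$. By induction $c=a_{\parent(n)}$. Likewise $b=a_{n+1}$, unless $n$ is the largest element of its row. In both cases Lemma~\ref{lem:seq}(2) gives $a=a_n$.

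Now let $L+1\in T$. Following the calls of filling tests, we find $M(\ell+1),\dots,M(4\ell-7)\in T$. The last of these points is supported by an anchor test, so $4L+\code b\in T$ for some $b\in\Sigma'$. Following the calls of division tests, we obtain for every $n\ge4\ell$ a letter $a\in\Sigma'$ with $Mn+\code a\in T$. By~\eqref{eq:sound} and Lemma~\ref{lem:seq}(3), $\ell$ is good.
\qed

\section{Termination}\label{sec:term}

We keep the tests of Section~\ref{sec:tests}, and put
\[
L=M\ell,\qquad \kappa=\frac{3}{2(L+2)}<\frac12,\qquad J=\frac{L+5}{2}.
\]

\paragraph{The game.}
The game $\G_L$ has control states $1,2$ and stack symbols $X,Y$. State $2$ is deterministic: the head $(2,Y)$ has the single outcome $(2,\eps)$, and $(2,X)$ has the single outcome $(1,\eps)$.

Min owns $(1,Y)$ and has two actions:
\[
\begin{array}{lll}
\textit{stay}: & (1,YXYX)\text{ with probability }\frac{2}{L+7}, & \quad(1,\eps)\text{ otherwise};\\[1ex]
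\textit{switch}:\quad & (1,YXYX)\text{ with probability }\frac{2L+4}{3L+9}, & \quad(2,\eps)\text{ otherwise}.
\end{array}
\]
The outcome $(1,YXYX)$ of either action is called a \emph{restart}.

Max owns $(1,X)$. His action \emph{idle} has the outcomes $(1,Y)$, $(1,\eps)$ and $(2,\eps)$, with probabilities $\kappa$, $\frac12$ and $\frac12-\kappa$.

Max also has one action for each test $U$. Write $|u|_Z$ for the number of occurrences of $Z$ in $u$, and let $\|u\|=3|u|_X+2|u|_Y$. Fix a rational distribution $\nu$ with support $U\cup\{Y^4\}$ such that
\begin{equation}\label{eq:nu}
\E_\nu\|u\|=6,\qquad \E_\nu|u|_X\le\tfrac12 .
\end{equation}
To obtain one, give a small probability to each word other than $\eps$ and $Y^4$. Then divide the rest between these two words, using $\|\eps\|=0<6<8=\|Y^4\|$.

The action draws $u$ from $\nu$. It then yields $(1,u)$, $(2,u)$ or $(2,\eps)$, with probabilities $\frac12$, $\frac14$ and $\frac14$. There is one exception. If $u=vX$ is marked, the outcome $(1,vX)$ is replaced by $(q,vu')$, where $(q,u')$ is drawn from \emph{idle}.

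The graph of $\G_L$ does not depend on $L$. Let $p_0>0$ be the least probability of an outcome in $\G_L$.

\paragraph{The potential.}
We give each configuration $(p,w)$ a potential $t_p(w)\ge0$. Start with $t_1(\eps)=L+1$ and $t_2(\eps)=0$, and put
\begin{equation}\label{eq:pot}
\begin{aligned}
t_1(wY)&=\max\bigl(t_1(w),\,t_2(w)+L+1\bigr)+1, &\qquad t_2(wY)&=t_2(w),\\
t_1(wX)&=\bigl(t_1(w)+t_2(w)+3\bigr)/2, & t_2(wX)&=t_1(w).
\end{aligned}
\end{equation}
The \emph{register} of a stack is $x(w)=t_1(w)-t_2(w)-1$. Substitution in~\eqref{eq:pot} shows that $x(wu)=x(w)\cdot u$ for all words $u$. The \emph{drift} of an action at a configuration is the expected change of the potential in one step.

\begin{lemma}\label{lem:drift}
At a configuration $(p,wZ)$ with $x=x(w)$, the following hold.
\begin{enumerate}
\item If $p=2$, the potential does not change.
\item A restart raises the potential by $J$. Both actions of Min have drift at most $0$. The drift of \emph{stay} is $0$ if $x\ge L$, and that of \emph{switch} is $0$ if $x\le L$.
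\item Every action of Max has a nonnegative drift that depends only on $x$. The drift of \emph{idle} is $\kappa(x-L)^+$. The drift of a test is $0$ iff the test is admissible at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is the right-hand column of~\eqref{eq:pot}. For the other parts write $t_p=t_p(w)$ and $P=t_1(wY)$, and note that
\begin{equation}\label{eq:P}
P=t_1+1+(L-x)^+=t_2+L+2+(x-L)^+ .
\end{equation}

We have $t_2(wYX)=P$ and $x(wYX)<0$. So $t_2(wYXY)=P$ and $t_1(wYXY)=P+L+2$, which gives $t_1(wYXYX)=P+J$. The restart probabilities of \emph{stay} and \emph{switch} equal $1/(J+1)$ and $(L+2)/(J+L+2)$. By~\eqref{eq:P}, their drifts are
\[
-\frac{J}{J+1}(L-x)^+\qquad\text{and}\qquad-\frac{J}{J+L+2}(x-L)^+ .
\]
This proves part 2.

By~\eqref{eq:P}, the expected potential after \emph{idle} is
\[
\tfrac12(t_1+t_2)+\kappa(L+2)+\kappa(x-L)^+=t_1(wX)+\kappa(x-L)^+ .
\]
For a test, consider the quantity $2t_1+t_2$. Pushing $X$ raises it by $3$. Pushing $Y$ on a stack with register $y$ raises it by $2+2(L-y)^+$. Let $D(u)$ be the sum of $(L-x\cdot v)^+$ over all prefixes $vY$ of $u$. Ignoring marks, the expected potential after the test is
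\[
\tfrac14\E_\nu\bigl[2t_1+t_2+\|u\|+2D(u)\bigr]+\tfrac14t_2
= t_1(wX)+\tfrac12\E_\nu D(u),
\]
by~\eqref{eq:nu}. By the calculation for \emph{idle}, each marked word $vX$ adds $\frac12\nu(vX)\,\kappa\,(x\cdot v-L)^+$ to this. All terms of the drift are nonnegative, and they all vanish exactly when the test is admissible. The word $Y^4$ imposes no further condition, since $Y\in U$.
\qed
\end{proof}

\begin{lemma}\label{lem:max}
If $L+1\in T$, then Max has a strategy that terminates almost surely from every configuration, against every strategy of Min.
\end{lemma}

\begin{proof}
The play may reach registers outside $T$, so we adjust the potential. Define $t'_p$ and $x'=t'_1-t'_2-1$ as above, except that $\kappa(x'(w)-L)^+$ is added to $t'_1(wX)$ whenever $x'(w)\notin T$. At $(1,wX)$, if $x'(w)\in T$ and $x'(w)>L$, Max plays a test supporting $x'(w)$ in $T$. Otherwise he plays \emph{idle}.

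The calculations in Lemma~\ref{lem:drift} are valid for any starting pair $(t_1,t_2)$. We check that with the new potential no move has positive drift.
\begin{itemize}
\item Moves in state $2$ still preserve the potential.
\item All calls of a supporting test lie in $T$. So no adjustment occurs in its words, and its drift is $0$.
\item Where Max plays \emph{idle}, either $x'(w)\le L$, or the adjustment cancels the drift.
\item For a restart at $(1,wY)$, let $y=x'(wY)>L$. Then $x'(wYX)\le-y/2+\kappa(y-L)<0$, so the next $Y$ erases any adjustment. The final $X$ is pushed on the register $L+1\in T$. Hence the restart still raises the potential by $J$, and Min's drifts are at most $0$.
\end{itemize}

The new potential is therefore a nonnegative supermartingale, and it converges almost surely. Every action in state $1$ has two outcomes whose potentials differ by at least $1$. For Min, take her two outcomes. For Max, take $(2,\eps)$ and either $(1,Y)$ or $(1,Y^4)$. So each move in state $1$ changes the potential by at least $\frac12$ with conditional probability at least $p_0$. By the conditional Borel--Cantelli lemma, almost surely only finitely many such moves occur. Every move in state $2$ pops a symbol, so the play terminates.
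\qed
\end{proof}

We turn to Min. From now on, $\pi$ is the strategy that, at $(1,wY)$, plays \emph{stay} if $x(w)\ge L$ and \emph{switch} otherwise. Drifts again refer to the potential~\eqref{eq:pot}, so all moves of $\pi$ have drift $0$.

A restart at $(1,wY)$ begins a \emph{round}. The round starts in $(1,wYXYX)$ and ends when the stack first returns to $wY$. Rounds can be nested. Under $\pi$ they have two properties.
\begin{itemize}
\item Since $x(wYX)<0$, Min switches at $(1,wYXY)$. So the stack $wYX$ is reached only in state $2$, and a round that ends does so in $(1,wY)$.
\item Since $x(wYXY)=L+1$, the moves of $\pi$ and the drifts within the round do not depend on $w$.
\end{itemize}
The \emph{opening} of a round is its maximal initial sequence of moves at the head $(1,X)$. Call a strategy of Max \emph{$\delta$-faulty} if, after every history ending in a restart, the expected sum of the drifts in the opening is at least $\delta$.

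\begin{lemma}\label{lem:min}
For every $\delta>0$ there is $\zeta<1$ such that $\mathbb{P}^{\sigma,\pi}_{(1,Y^j)}(\Term)\le\zeta^j$ for all $\delta$-faulty strategies $\sigma$ and all $j\ge1$.
\end{lemma}

\begin{proof}
We describe a single round by a countable MDP $\R$ for Max. It starts in $(1,YXYX)$ and stops in $(1,Y)$, and Min follows $\pi$. Each restart is replaced by a loop that leaves the configuration unchanged. Let $N$ be the number of these loops, and let $\tau$ be the duration of the play.

We first bound $\tau$. Let $m$ bound the lengths of the words that Max pushes, and consider the size $|w|_Y+(2m+2)|w|_X$ of the stack. By~\eqref{eq:nu}, a move of Max decreases it by at least $1$ in expectation. Every other move of $\R$ decreases it by at least $p_0$ in expectation. Its increments are bounded. By the Azuma--Hoeffding inequality, $\tau$ has an exponential tail, uniformly over all strategies. In particular, openings are almost surely finite, and $\E N^2\le K$ for a constant $K$.

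The potential plus $J$ times the number of loops so far has the drifts given by Lemma~\ref{lem:drift}. It is bounded by a linear function of $\tau$, so optional stopping applies. The initial potential exceeds the final one by $J$. Therefore
\[
J\cdot\E N=J+\E[\text{sum of the drifts of Max's moves}] .
\]
These drifts are nonnegative. If the opening contributes at least $\delta$, then $\E N\ge1+\delta/J$. Fix $z\in(0,1)$ with $1-z\le2\delta/(JK)$. For every such strategy,
\begin{equation}\label{eq:pgf}
\E z^N\le1-(1-z)\,\E N+\tfrac12(1-z)^2\,\E N^2\le z .
\end{equation}

For a state $c$ of $\R$, let $V(c)$ be the supremum of $\E z^N$ over all strategies started in $c$. Then $V=1$ at the final state. For every available action, $V(c)$ is at least the expectation of $V$ after one step, where a loop is weighted by $z$. Moreover, suppose that an opening has expected total drift at least $\delta$ and ends in the random state $c'$. Then
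\begin{equation}\label{eq:open}
\E V(c')\le z,
\end{equation}
as we see by continuing almost optimally from $c'$ and applying~\eqref{eq:pgf}.

Now follow a round of $\G_L$ under $\sigma$ and $\pi$, from the end of its opening. Treat each further restart together with the subsequent opening as a single step. At any time the unfinished rounds are nested, and each is in some state of $\R$. All but the innermost are suspended in the state from which the next one began.

Let $W$ be the product of the values $V$ of these states. An ordinary move changes only the innermost factor. A restart adds a factor whose conditional expectation is at most $z$, by~\eqref{eq:open}. The end of a round removes a factor equal to $1$. So $W$ is a nonnegative supermartingale. Its initial expectation is at most $z$, and it equals $1$ when the outermost round ends. Hence every round ends with conditional probability at most $z$.

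Since $x(Y^i)=L+i$, Min stays at each of $(1,Y^j),\dots,(1,Y)$. A terminating play must visit them all in turn. At each first visit, a round that never ends begins with conditional probability at least $p_0(1-z)$. Take $\zeta=1-p_0(1-z)$.
\qed
\end{proof}

\begin{lemma}\label{lem:faulty}
If $L+1\notin T$, then there is $\delta>0$ such that every strategy of Max is $\delta$-faulty.
\end{lemma}

\begin{proof}
Let $T_0=\mathbb{R}$. Let $T_{k+1}$ consist of all $x$ that are at most $L$ or are supported in $T_k$ by some test. These sets decrease. As there are finitely many tests, their intersection is stable. So $L+1\notin T_k$ for some $k$.

We show by induction on $k$ that every $x\notin T_k$ has a number $\delta_k(x)>0$ with the following property. From any $(1,wX)$ with $x(w)=x$, and under any strategy, the expected total drift before the head ceases to be $(1,X)$ is at least $\delta_k(x)$.

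For $k=0$ there is nothing to prove. Otherwise $x>L$, so \emph{idle} and all inadmissible tests have positive drift. An admissible test has a call $x\cdot v\notin T_{k-1}$. This call exceeds $L$, so $vX$ is unmarked. The play then moves to $(1,wvX)$ with probability at least $p_0$, which contributes at least $p_0\,\delta_{k-1}(x\cdot v)$. Let $\delta_k(x)$ be the least of these finitely many positive bounds.

Every opening starts with the register $L+1$ below its top symbol, so we may take $\delta=\delta_k(L+1)$.
\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
The games $\G_{M\ell}$ share one graph, and their probabilities are computable from $\ell$. Start in $(1,Y)$. If $L+1\in T$, Max terminates almost surely by Lemma~\ref{lem:max}. Otherwise the value is at most $\zeta<1$, by Lemmas~\ref{lem:min} and~\ref{lem:faulty}. By Proposition~\ref{prop:tests}, no algorithm distinguishes the two cases.
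\qed

\section{Limit objectives and strategies}\label{sec:more}

\paragraph{Proof of Theorem~\ref{thm:limit}.}
Start $\G_L$ in state $1$ with the stack $\cdots YYY$. If $L+1\in T$, Max applies Lemma~\ref{lem:max} to remove the initial symbols one at a time. This ensures $\CN$ almost surely.

Otherwise, let Min stay outside rounds and follow $\pi$ inside them. By Lemmas~\ref{lem:min} and~\ref{lem:faulty}, the probability that $j$ initial symbols are ever removed is at most $\zeta^j$. So $\CN$ has probability $0$.

Every action has an outcome that pops a symbol. Thus, for each $i$, the next $i$ moves are all pops with conditional probability at least $p_0^i$. By the conditional Borel--Cantelli lemma, almost every play whose $\liminf$ is less than $+\infty$ has $\liminf$ equal to $-\infty$. So Min in fact ensures $\DI$ almost surely.

Proposition~\ref{prop:tests} now gives the theorem for $\CN$. For $\DI$, exchange the owners of the heads.
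\qed

\paragraph{Proof of Theorem~\ref{thm:strat}.}
Choose $\ell$ with $L+1\in T$; one exists by Proposition~\ref{prop:tests}. By Lemmas~\ref{lem:max} and~\ref{lem:min}, it suffices to show that every regular strategy $\sigma$ is $\delta$-faulty for some $\delta>0$.

At $(1,wX)$, let the \emph{mode} $\theta$ be the pair of states of the two automata of $\sigma$. For each mode fix an action $A(\theta)$ that $\sigma$ plays with positive probability. Suppose that $x>L$, that $A(\theta)$ is a test, and that $vX$ is one of its unmarked words. We then draw an edge from $(\theta,x)$ to $(\theta',x\cdot v)$, where $\theta'$ is the mode after this action and the outcome $(1,vX)$. The mode $\theta'$ depends only on $\theta$ and $v$.

Fix a mode $\theta_0$. We claim that from $(\theta_0,L+1)$ one can reach a pair $(\theta,x)$ at which $A(\theta)$ has positive drift. Suppose not. Then at every reachable pair with $x>L$, the action $A(\theta)$ is an admissible test. The reachable registers together with $(-\infty,L]$ form a stable set. By Lemma~\ref{lem:aligned}, those above $L$ are integers. There are infinitely many of them, because every test has an unmarked word $Y^sX$ with $s\ge1$.

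Hence there are reachable pairs $(\theta,x)$ and $(\theta,y)$ with $L<x<y$. Choose them with $y-x$ minimal. The test $A(\theta)$ is admissible at both points, so it is not an anchor test. It is not a division test either, since its word $Y^sXXYX$ would give two such pairs at distance $(y-x)/4$. So it is a filling test, and its word $Y^sX$ gives two such pairs at the same distance, with larger registers. This argument can be repeated indefinitely. But filling tests are admissible only below $4L$, a contradiction.

The claim gives a positive lower bound on the expected total drift of an opening begun in mode $\theta_0$. Let $\delta$ be the least of these bounds over the finitely many modes.
\qed

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:seq}}

Fix a deterministic Turing machine for which halting on the inputs $1^{3\ell-6}$, $\ell\ge3$, is undecidable. We may assume that its input lies immediately to the left of cell $0$, that it starts at cell $0$ in a non-halting state, and that it never visits a positive cell. After halting, it repeats its configuration forever.

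Let $\Theta$ consist of the tape symbols and the pairs of a machine state and a tape symbol. Let $B\in\Theta$ be the blank, and let $h\in\Theta$ be the initial content of cell $0$. Write $c_k(i)\in\Theta$ for the content of cell $i$ at time $k$. There is a local rule $\lambda$ with
\[
c_{k+1}(i)=\lambda\bigl(c_k(i-1),c_k(i),c_k(i+1)\bigr),
\]
and $c_k(i)=B$ unless $-(3\ell-6)-k\le i\le0$.

We read each row from its largest element to its smallest. A letter of $\Sigma$ is a triple $(f,y,\mu)$:
\begin{itemize}
\item the flag $f\in\{0,1\}$ marks the first position of a row;
\item the symbol $y$ lies in $\Theta\cup\{\$,\ast,\square\}$, where $\$$ is an end marker, $\ast$ generates an input symbol, and $\square$ is padding;
\item the memory $\mu\in(\Theta\cup\{\$\})^3$ records, from row $1$ on, the last three non-padding symbols of the row up to and including this position, filled on the left with $B$.
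\end{itemize}
Let $\Sigma'$ consist of the letters whose symbol does not contain the halting state. Put
\[
\iota=(0,\ast,BBB),\quad \iota_7=(1,\ast,BBB),\quad
\iota_5=(0,h,11h),\quad \iota_6=(0,\$,1h\$).
\]

A letter with symbol $y$ and memory $\alpha\beta\gamma$ has the four-symbol \emph{output}
\[
\begin{cases}
\square\,\square\,\square\,\square & \text{if } y=\square,\\
1\,\square\,\square\,\square & \text{if } y=\ast,\\
\lambda(\alpha,\beta,\gamma)\,\square\,\square\,\square & \text{if } y\in\Theta,\\
\lambda(\alpha,\beta,B)\,\$\,\square\,\square & \text{if } y=\$ .
\end{cases}
\]
Here $\lambda$ is extended arbitrarily to triples on which it is not yet defined.

Define $\Lambda_j(b,c)$ as follows. Its flag is $1$ iff $j=3$ and $c$ has flag $1$. Its symbol $y$ is symbol number $4-j$ of the output of $c$. For its memory, start from $BBB$ if its flag is $1$, and from the memory of $b$ otherwise. Unless $y=\square$, append $y$ and delete the first entry.

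Define $a_n$ for $n<4\ell-4$ by property 1. Define the other letters by the recurrence in property 2, row by row in reading order. By induction, exactly the first position of each row has flag $1$. There the recurrence ignores its first argument. So the sequence is well defined and satisfies property 2.

Row $0$ has $3\ell-6$ positions. Hence the non-padding symbols of row $1$ spell $1^{3\ell-6}h\$$, and its memories are as described above. We claim that for every $k\ge0$ the non-padding symbols of row $k+1$ spell
\[
c_k\bigl(-(3\ell-6)-k\bigr)\cdots c_k(0)\,\$ .
\]
Indeed, the position holding $c_k(i)$ outputs $c_{k+1}(i-1)$, and the position holding $\$$ outputs $c_{k+1}(0)\,\$$. All other output is padding. This proves the claim by induction.

If the machine does not halt, all letters therefore lie in $\Sigma'$. If it halts, every sufficiently late row contains a letter outside $\Sigma'$. This is property 3.
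\qed

\end{document}
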